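# Pseudomonotone operators and the stability of the Bregman proximal step

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bregman Proximal Point Algorithm is meant to replace a variational inequality by well-posed auxiliary problems. For pseudomonotone operators, Langenberg (J Glob Optim 47:537–555, 2010) secures this by assuming weak monotonicity. We determine what remains without that assumption when one may also rescale the operator by a positive function, which leaves the variational inequality unchanged.

For each dimension $n\ge2$ and each prescribed bound of order $o(\sqrt\delta)$, we construct a pseudoconvex $C^1$ function for which no rescaling and no differentiable convex kernel make the auxiliary solutions obey this bound under data perturbations of size $\delta$, on any open set of data. The obstruction extends to adaptive regularization parameters, unless all steps end in a Lebesgue null set. One of our functions is locally $C^{1,\gamma}$ for every $\gamma<1$, yet none of its rescaled auxiliary problems is monotone.

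The square root is sharp. For a strongly convex zone-coercive kernel, every upper semicontinuous pseudomonotone operator with nonempty compact convex values has a rescaling, defined through a global minimization, whose auxiliary problems have unique solutions depending locally $\frac12$-Hölder continuously on the data. If the kernel also has a locally Lipschitz gradient, the optimal exponent away from solutions for locally $\beta$-Hölder operators ($0<\beta<1$, $n\ge2$) is $\max\{\beta,\frac12\}$.

**Keywords** Pseudomonotone operators · Weak monotonicity · Bregman distances · Proximal Point algorithm · Hölder stability · Lower bounds

**Mathematics Subject Classification** 47J20 · 65J20 · 65K10 · 90C26 · 90C31

## 1 Introduction

For $K\subset\mathbb R^n$ and $\mathcal T:K\to2^{\mathbb R^n}$, the problem $VI(K,\mathcal T)$ asks for $x^*\in K$ and $t^*\in\mathcal T(x^*)$ with
$$\langle t^*,x-x^*\rangle\ge0\qquad\forall\,x\in K.$$
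We write $S$ for its solution set. A step of the Bregman Proximal Point Algorithm (BPPA) with kernel $h$, parameter $\chi>0$ and residual $e$ solves
$$\zeta\in\nabla h(x)+\chi^{-1}\mathcal T(x),\qquad \zeta=\nabla h(x^k)+\chi^{-1}e. \tag{1}$$
The dependence of $x$ on $\zeta$ governs both the sensitivity to the previous iterate and the accuracy certified by a small residual.

Our positive results use the following hypotheses.

**Assumption A**

(A.1) $K$ is closed and convex and has nonempty interior.

(A.2) $\mathcal T$ is locally bounded and has nonempty convex values and a closed graph. It is pseudomonotone: for $t\in\mathcal T(x)$ and $t'\in\mathcal T(x')$, the inequality $\langle t,x'-x\rangle\ge0$ implies $\langle t',x'-x\rangle\ge0$.

(A.3) $h:K\to\mathbb R$ is continuous, strongly convex with modulus $\kappa>0$, differentiable on $\operatorname{int}K$, and zone-coercive, i.e. $\nabla h(\operatorname{int}K)=\mathbb R^n$.

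Langenberg [11, Theorems 1 and 2] obtains unique solvability of (1) for continuous operators and Clarke subdifferentials that are *weakly monotone*, meaning that $\mathcal T+L\mathcal I$ is monotone for some $L$; see also [5]. For $\chi>L/\kappa$ the auxiliary operator is then strongly monotone, and $x$ is a Lipschitz function of $\zeta$. Tam, Yao and Yen [14] had shown that regularization can destroy even pseudomonotonicity, and [11] concludes that weak monotonicity is essential.

However, the variational inequality depends only on the directions of the vectors in $\mathcal T(x)$, whereas weak monotonicity also depends on their lengths. A counterexample may therefore just be a badly scaled version of a harmless problem.

**Example 1** Let $K=[-1,1]$ and $\mathcal T=2+W$, where $W$ is continuous and nowhere differentiable and $|W|\le1$. This operator is pseudomonotone. Monotone functions are differentiable almost everywhere, so $h'+\chi^{-1}\mathcal T$ is monotone on no interval, whatever $h$ and $\chi$ are. Yet division by $2+W$ turns $\mathcal T$ into the constant $1$.

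A lower bound that reflects the problem itself has to survive such changes.

**Definition 1** A *rescaling* of $\mathcal T$ is an operator $\hat{\mathcal T}$ with $\hat{\mathcal T}(x)=\{0\}$ if $0\in\mathcal T(x)$, and
$$\hat{\mathcal T}(x)=\{\tau(x,t)\,t:\ t\in\mathcal T(x)\}$$
otherwise. Here $\tau$ is an arbitrary positive function.

This is a special case of the equivalence of Hadjisavvas [8]. It preserves $S$ and pseudomonotonicity, and it absorbs $\chi$. Our results are as follows.

- **Lower bound (Theorem 3).** For $n\ge2$ there are pseudoconvex functions for which no rescaling and no kernel give a monotone auxiliary problem. Moreover, no fixed stability estimate of order $o(\sqrt\delta)$ can be achieved for all pseudoconvex $C^1$ functions, even if the rescaling, the kernel and the constants are adapted to the function.
- **Matching upper bound (Theorems 1 and 2).** Under Assumption A alone, a suitable rescaling gives unique solvability and a local estimate of order $\sqrt\delta$. If $S\ne\emptyset$, the resulting BPPA with summable errors has bounded iterates whose cluster points are solutions.

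Thus weak monotonicity can be removed from the well-definedness theory of [11] by rescaling, and the exact price is a square root.

The closest recent result on well-definedness that we know is due to Brito, Lara and Yuan [1]. They prove solvability of the Euclidean step for a class containing the continuous pseudomonotone operators with a zero, but their resolvents may be set-valued.

Our upper bound builds on the observation that minimization over a ball containing no minimizer is a uniquely solvable, normalized proximal step. See Gruntkowska et al. [7], who also consider Bregman balls, and [6] for nonconvex classes. We choose the radius so that all these steps form the resolvent of a single rescaled operator, including near $S$ and $\partial K$. Square-root estimates under perturbations of a feasible set are classical [3, 15].

On the negative side, it has long been known that a quasiconvex function need not have a convex increasing transform [4, 9]. For smooth functions this defect disappears locally once a proximal term is added. Our functions instead have rough normal directions. Related roughness is known for surfaces in the Heisenberg group and for Burgers' equation with a bounded source [2, 10]. What we add is a proof that no kernel and no scaling can compensate for it.

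**Definition 2** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$.

For a modulus, $\omega(\delta)/\delta$ is nonincreasing. In particular $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$. We will use three known results.

**Lemma 1** (Mignot [12]) *A monotone map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is differentiable almost everywhere.*

**Lemma 2** (Brouwer's invariance of domain) *A continuous injective map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is a homeomorphism onto an open set.*

**Lemma 3** (see [11, Lemma 7]) *Let nonnegative sequences satisfy $a_{k+1}\le(1+b_k)a_k+c_k-d_k$, with $\sum(b_k+c_k)<\infty$. Then $\{a_k\}$ converges and $\sum d_k<\infty$.*

## 2 The BPPA without weak monotonicity

Assumption A holds throughout this section.

### 2.1 Construction of the rescaling

Let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, and extend $h$ by $+\infty$ outside $K$. The conjugate $h^*$ is finite, and $\nabla h^*:\mathbb R^n\to\operatorname{int}K$ is the $1/\kappa$-Lipschitz inverse of $\nabla h$. For $y\in K$ put
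$$E(y,\zeta):=h(y)+h^*(\zeta)-\langle\zeta,y\rangle=D_h(y,\nabla h^*(\zeta))\ge\frac\kappa2\|y-\nabla h^*(\zeta)\|^2. \tag{2}$$
For $x\in\operatorname{int}K$ we have the three-point identity
$$E(y,\zeta)=E(x,\zeta)+D_h(y,x)+\langle\zeta-\nabla h(x),x-y\rangle. \tag{3}$$

The set $S$ is closed by (A.2). Fix a continuous $q:K\to[0,\infty)$ whose zero set is $S$. One can always take $q=\min\{1,\operatorname{dist}(\cdot,S)\}$. For single-valued $\mathcal T$ one can take the natural residual $\|y-P_K(y-\mathcal T(y))\|$, where $P_K$ is the Euclidean projection. Define
$$d(\zeta):=\min_{y\in K}\{E(y,\zeta)+q(y)\},\qquad r(\zeta):=\min\{1,\tfrac12d(\zeta)\}. \tag{4}$$
By (2) the minimum is attained, and $d(\zeta)=0$ exactly when $\nabla h^*(\zeta)\in S$. Since $d=h^*-(h+q)^*$ is a difference of finite convex functions, $r$ is Lipschitz continuous on bounded sets.

**Lemma 4** *For $x\in\operatorname{int}K\setminus S$ and $t\in\mathcal T(x)$, there is exactly one $\tau=\tau(x,t)>0$ with*
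$$E(x,\nabla h(x)+\tau t)=r(\nabla h(x)+\tau t). \tag{5}$$

*Proof* Since $x\notin S$, we have $t\ne0$. The convex function $\varphi(\tau)=E(x,\nabla h(x)+\tau t)$ vanishes at $0$ and is positive for $\tau>0$, so it tends to infinity. By (3),
$$d(\nabla h(x)+\tau t)=\varphi(\tau)+\psi(\tau),\qquad \psi(\tau):=\min_{y\in K}\{D_h(y,x)+q(y)+\tau\langle t,x-y\rangle\}.$$
The function $\psi$ is finite and concave, and $\psi(0)>0$. The left side of (5) minus the right side is
$$\max\{\varphi(\tau)-1,\ \tfrac12(\varphi(\tau)-\psi(\tau))\}.$$
This is convex, negative at $0$, and tends to infinity. Hence it has exactly one positive zero. □

For the rest of this section, $\hat{\mathcal T}$ is the rescaling with these factors in $\operatorname{int}K\setminus S$ and with factor $1$ on $\partial K$. At an interior solution we have $0\in\mathcal T(x)$, so $\hat{\mathcal T}(x)=\{0\}$.

### 2.2 Well-definedness and stability

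**Theorem 1** *Under Assumption A the following statements hold.*

1. *For every $\zeta\in\mathbb R^n$, the inclusion*
$$\zeta\in\nabla h(x)+\hat{\mathcal T}(x) \tag{6}$$
*has exactly one solution $x=J(\zeta)\in\operatorname{int}K$.*
2. *On every bounded set there is a constant $C$ with*
$$\|J(\zeta)-J(\zeta')\|\le C\|\zeta-\zeta'\|^{1/2}.$$
3. *If $\mathcal T$ is single-valued, then $\hat{\mathcal T}$ is continuous on $\operatorname{int}K$.*
4. *Let $\mathcal T$ be single-valued and $J(\zeta_0)\notin S$. Suppose that, near $J(\zeta_0)$, the map $\nabla h$ is Lipschitz and $N=\mathcal T/\|\mathcal T\|$ satisfies $\|N(x)-N(x')\|\le C\omega(\|x-x'\|)$ for a modulus $\omega$. Then, near $\zeta_0$,*
$$\|J(\zeta)-J(\zeta')\|\le C'\omega(\|\zeta-\zeta'\|).$$

*Proof* We begin with existence. Let $z=\nabla h^*(\zeta)$. If $z\in S$, then $z$ solves (6). Otherwise $r(\zeta)>0$, and
$$B=\{y\in K:E(y,\zeta)\le r(\zeta)\}$$
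is nonempty, compact and convex. It misses $S$, because $E(y,\zeta)\ge d(\zeta)\ge2r(\zeta)$ for $y\in S$.

Choose a closed ball $B'$ containing $\mathcal T(B)$. Kakutani's theorem, applied on $B\times B'$ to
$$(x,t)\mapsto\operatorname*{argmin}_{y\in B}\langle t,y\rangle\times\mathcal T(x),$$
gives $x\in B$ and $t\in\mathcal T(x)$ such that $x$ minimizes $\langle t,\cdot\rangle$ over $B$. The point $z$ is a Slater point for the constraint defining $B$. By the Kuhn–Tucker theorem [13, Sect. 28], there is $\mu\ge0$ such that $x$ minimizes $\langle t,\cdot\rangle+\mu E(\cdot,\zeta)$ over $K$ and $\mu(E(x,\zeta)-r(\zeta))=0$.

If $\mu=0$, then $x\in S$, which is impossible. So $\mu>0$ and $E(x,\zeta)=r(\zeta)$. Moreover $x$ minimizes $E(\cdot,\zeta-t/\mu)$, whence $x\in\operatorname{int}K$ and $\zeta=\nabla h(x)+t/\mu$. Lemma 4 gives $1/\mu=\tau(x,t)$, so $x$ solves (6).

Next, every solution of (6) satisfies
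$$E(x,\zeta)=r(\zeta). \tag{7}$$
For $x\notin S$ this is (5), and for $x\in S$ both sides vanish. Since $r\le1$, (2) shows that solutions stay bounded when $\zeta$ does.

Let $x,x'$ be solutions for data $\zeta,\zeta'$ in a bounded set. Write $\delta=\|\zeta-\zeta'\|$, $\Delta=\|x-x'\|$, and
$$v=\zeta-\nabla h(x),\quad v'=\zeta'-\nabla h(x'),\quad b=\langle v,x-x'\rangle,\quad b'=\langle v',x'-x\rangle.$$
By pseudomonotonicity, $b$ and $b'$ cannot both be negative. By symmetry we may assume $b\ge0$. From (3) and (7),
$$\frac\kappa2\Delta^2+b\le E(x',\zeta)-E(x,\zeta)=\big[E(x',\zeta)-E(x',\zeta')\big]+\big[r(\zeta')-r(\zeta)\big]\le C\delta. \tag{8}$$
This proves uniqueness and Assertion 2.

For single-valued $\mathcal T$, the map $J$ is a continuous bijection from $\mathbb R^n$ onto $\operatorname{int}K$ with inverse $\nabla h+\hat{\mathcal T}$. Lemma 2 gives Assertion 3.

For Assertion 4, take $\zeta,\zeta'$ close to $\zeta_0$, labelled so that $b\ge0$. Constants may change from line to line. The norms $\|v\|,\|v'\|$ are bounded above and away from zero, $v=\|v\|N(x)$, $v'=\|v'\|N(x')$, and $b\le C\delta$ by (8). Put
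$$y=x'+\frac b{\|v\|}N(x).$$
This point is close to $J(\zeta_0)$, and $y-x$ is the projection of $x'-x$ onto $N(x)^\perp$. Thus $\|y-x\|\le\Delta$, and pseudomonotonicity gives $\langle N(y),y-x\rangle\ge0$. Since $\|y-x'\|\le C\delta$,
$$\frac{b'}{\|v'\|}\ge\langle N(x')-N(y),y-x\rangle+\langle N(x'),x'-y\rangle\ge-C\omega(\delta)\Delta-\frac b{\|v\|}.$$
Using $\|v-v'\|\le\delta+C\Delta$, we obtain
$$b+b'\ge-C\omega(\delta)\Delta-b\,\frac{\|v'\|-\|v\|}{\|v\|}\ge-C\omega(\delta)\Delta-C\delta(\delta+\Delta).$$
On the other hand, $b+b'=\langle v-v',x-x'\rangle\le\delta\Delta-\kappa\Delta^2$. As $\delta\le C\omega(\delta)$ for bounded $\delta$, it follows that $\kappa\Delta^2\le C\omega(\delta)\Delta+C\omega(\delta)^2$. Hence $\Delta\le C'\omega(\delta)$. □

### 2.3 The inexact method

**Algorithm 1: Rescaled BPPA**

1. Choose $x^0\in\operatorname{int}K$ and tolerances $\delta_k\ge0$ with $\sum\delta_k<\infty$.
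2. For $k=0,1,\dots$, find $x^{k+1}\in\operatorname{int}K$ and $t^k\in\hat{\mathcal T}(x^{k+1})$ with
$$\|t^k+\nabla h(x^{k+1})-\nabla h(x^k)\|\le\delta_k.$$

The Bregman-like functions of [11] satisfy the following axiom, labelled (B.3) there: if $z_k\in\operatorname{int}K$ and $z_k\to z$, then either $D_h(z,z_k)\to0$, or $D_h(\bar z,z_k)\to\infty$ for all $\bar z\in K\setminus\{z\}$.

**Theorem 2** *Let Assumption A hold and $S\ne\emptyset$. The iterates of Algorithm 1 are bounded, and their cluster points lie in $S$. If $h$ satisfies (B.3), they converge.*

*Proof* Fix $x^*\in S$. Put $D_k=D_h(x^*,x^k)$ and $\zeta^k=\nabla h(x^{k+1})+t^k$. Pseudomonotonicity gives $\langle t^k,x^{k+1}-x^*\rangle\ge0$. By (3), (7) and the Lipschitz continuity of $\nabla h^*$,
$$D_{k+1}+r(\zeta^k)\le E(x^*,\zeta^k)\le D_k+\delta_k\|x^k-x^*\|+\frac{\delta_k^2}{2\kappa}.$$
Since $\|x^k-x^*\|\le\frac12+D_k/\kappa$, Lemma 3 applies. Thus $\{D_k\}$ converges, $\{x^k\}$ is bounded, and $d(\zeta^k)\to0$.

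Let $y^k$ attain the minimum defining $d(\zeta^k)$. Then $q(y^k)\to0$. Also $y^k-x^k\to0$, by (2) and $\|\nabla h^*(\zeta^k)-x^k\|\le\delta_k/\kappa$. Hence $q$ vanishes at every cluster point.

Apply (B.3) to a subsequence converging to some $\bar x\in S$. In the first alternative, the convergent sequence $\{D_h(\bar x,x^k)\}$ has limit $0$, so $x^k\to\bar x$. In the second, $S$ contains no other point, and again $x^k\to\bar x$. □

## 3 The lower bound

From now on $n\ge2$, and $\omega$ is a modulus with
$$\frac{\omega(\delta)}\delta\to\infty,\qquad\frac{\omega(\delta)}{\sqrt\delta}\to0\qquad(\delta\downarrow0). \tag{9}$$

### 3.1 A family of pseudoconvex functions

For $j\ge1$ let $\varepsilon_j=2^{-j-1}$, so that $\sum\varepsilon_j=\frac12$. By (9) we can choose $\nu_j\ge1$ successively so large that $a_j:=\omega(1/\nu_j)$ satisfies
$$\nu_ja_j\ge1,\qquad\nu_ja_j^2\le\varepsilon_j^2,\qquad a_{j+1}\le\frac{a_j}{20},\qquad\nu_{j+1}a_{j+1}\ge20\,\nu_ja_j. \tag{10}$$
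Put $w_j=2\pi/\nu_j$, and note that $w_j/a_j\to0$. For $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ define
$$u(y,s)=s-\frac12\|y\|^2-\sum_{j\ge1}\frac{a_j^2}{\varepsilon_j}\sin\theta_j,\qquad\theta_j=\frac{\varepsilon_j}{a_j}y_1+\nu_js. \tag{11}$$
The series, its first derivatives and its second derivatives in $y$ converge uniformly. We have
$$u_s=1-\sum_j\frac{\nu_ja_j^2}{\varepsilon_j}\cos\theta_j\in[\tfrac12,\tfrac32],\qquad p:=-\nabla_yu=y+e_1\sum_ja_j\cos\theta_j. \tag{12}$$
The matrix $\nabla_yp=\mathcal I-e_1e_1^T\sum_j\varepsilon_j\sin\theta_j$ has its eigenvalues in $[\frac12,\frac32]$.

Consequently $\Phi(y,s)=(y,u(y,s))$ is a $C^1$ diffeomorphism of $\mathbb R^n$. We define a function $f=f_\omega$ and an operator $G$ by
$$f(\Phi(y,s))=s,\qquad G(\Phi(y,s))=(p(y,s),1).$$
Then $f\in C^1$, and implicit differentiation gives $\nabla f=G/u_s$. So $G$ and $\nabla f$ are rescalings of each other.

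**Lemma 5** *If $x=\Phi(y,s)$, $x'=\Phi(y',s')$ and $s'\le s$, then*
$$\langle G(x),x-x'\rangle\ge\tfrac14\|y-y'\|^2+\tfrac12(s-s'). \tag{13}$$
*In particular, $f$ is pseudoconvex and $G$ is pseudomonotone. On every bounded set, $\|G(x)-G(x')\|\le C\omega(\|x-x'\|)$ for some $C$.*

*Proof* The left side of (13) equals
$$\big[u(y,s)+\langle\nabla_yu(y,s),y'-y\rangle-u(y',s)\big]+\big[u(y',s)-u(y',s')\big].$$
Strong concavity in $y$ bounds the first bracket, and $u_s\ge\frac12$ bounds the second. By (13), $f(x')<f(x)$ implies $\langle\nabla f(x),x'-x\rangle<0$, which is pseudoconvexity. If $\langle G(x'),x-x'\rangle\ge0$, then $f(x)\ge f(x')$, so (13) also gives pseudomonotonicity.

For $\delta=|s-s'|>0$,
$$\|p(y,s)-p(y,s')\|\le\sum_{\nu_j\delta\le1}a_j\nu_j\delta+2\sum_{\nu_j\delta>1}a_j.$$
Every term in the two sums is at most $\omega(\delta)$. By (10), each sum is therefore at most $\frac{20}{19}\omega(\delta)$. The last assertion follows because $p$ is Lipschitz in $y$ and $\Phi^{-1}$ is Lipschitz on bounded sets. □

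The next lemma says that a short path cannot cross a layer of thickness $w_j$ without $G$ changing by an amount of order $a_j$.

**Lemma 6** *Let $x=\Phi(y,s)$ and $j\ge1$.*

1. *Each of the intervals $[s-w_j,s]$ and $[s,s+w_j]$ contains an $s'$ with $\|p(y,s')-p(y,s)\|\ge a_j/2$.*
2. *Let $\Gamma\ni x$ be connected. If $\|x'-x\|\le a_j/6$ and $\|G(x')-G(x)\|<a_j/4$ for all $x'\in\Gamma$, then $|f(x')-f(x)|<w_j$ for all $x'\in\Gamma$.*

*Proof* On either interval, $\theta_j$ runs through a full period. Choose $s'$ so that $\cos\theta_j$ changes by at least $1$. By (10), the other terms of $p$ change in total by at most
$$w_j\sum_{i<j}\nu_ia_i+2\sum_{i>j}a_i\le\frac{2\pi+2}{19}a_j<\frac{a_j}2.$$
This proves Assertion 1.

If the conclusion of Assertion 2 fails, the connected set $f(\Gamma)$ contains one of the two intervals. Then $\Gamma$ contains a point $x'=\Phi(y',s')$ with $s'$ as in Assertion 1, and
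$$\|G(x')-G(x)\|\ge\frac{a_j}2-\frac32\|y'-y\|\ge\frac{a_j}4,$$
a contradiction. □

### 3.2 Arbitrary kernels and regularization parameters

We say that a map $J$ is *$o(\omega)$-stable at $\zeta$* if
$$\lim_{\zeta'\to\zeta}\frac{\|J(\zeta')-J(\zeta)\|}{\omega(\|\zeta'-\zeta\|)}=0.$$
The following is our main result. The function $f$ depends only on $n$ and $\omega$, and (A.3) is not required.

**Theorem 3** *Let $n\ge2$, let the modulus $\omega$ satisfy (9), and let $f=f_\omega$. Let $h$ be any differentiable convex function on an open convex set $\Omega\subset\mathbb R^n$, and let $V\subset\mathbb R^n$ be open and nonempty.*

1. *Let $J:V\to\Omega$ be continuous, and suppose that for each $\zeta\in V$ there is $\chi(\zeta)>0$ with*
$$\nabla f(J(\zeta))+\chi(\zeta)\big(\nabla h(J(\zeta))-\zeta\big)=0. \tag{14}$$
*If $Z$ is the set of points at which $J$ is $o(\omega)$-stable, then $J(Z)$ is a Lebesgue null set.*
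2. *Let $\tau:\Omega\to(0,\infty)$ be arbitrary. No map $J:V\to\Omega$ with $(\nabla h+\tau\nabla f)(J(\zeta))=\zeta$ for all $\zeta\in V$ is $o(\omega)$-stable at every point of $V$.*
3. *For no $\tau:\Omega\to(0,\infty)$ is $\nabla h+\tau\nabla f$ monotone on a nonempty open subset of $\Omega$.*

*Proof* Assertion 1 follows from a volume count. Stability forces data that belong to different levels of $f$ to lie far apart. Monotonicity separates data that belong to the same level. A bounded set of data does not have room for both.

Write (14) as
$$v(\zeta):=\zeta-\nabla h(J(\zeta))=\lambda(\zeta)\,G(J(\zeta)),\qquad\lambda(\zeta)>0.$$
The gradient of a differentiable convex function is continuous. Hence $\lambda$, being the last coordinate of $v$, is continuous. Put $F=f\circ J$. Let $\Omega_0$ be the set where $\nabla h$ is differentiable; by Lemma 1, $\Omega\setminus\Omega_0$ is null.

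*Step 1.* Let $\zeta\in Z$ with $J(\zeta)\in\Omega_0$, and let $M$ be a positive integer. We claim that for all large $j$,
$$|F(\zeta+e)-F(\zeta)|\le w_j\qquad\text{whenever }\|e\|\le Mw_j. \tag{15}$$
Let $B_j$ be the closed ball of radius $Mw_j$ about $\zeta$. It lies in $V$ for large $j$. Since $\omega(Mw_j)\le2\pi Ma_j$, stability gives
$$\sup_{B_j}\|J-J(\zeta)\|=o(a_j).$$
As $\nabla h$ is differentiable at $J(\zeta)$ and $Mw_j=o(a_j)$, the same estimate holds for $v$. It also holds for $G\circ J=v/v_n$, because $v_n(\zeta)>0$. Lemma 6, applied to the connected set $J(B_j)$, now gives (15).

*Step 2.* For a positive integer $m$, define the compact set
$$V_m=\{\zeta\in V:\ \|\zeta\|\le m,\ \operatorname{dist}(\zeta,\mathbb R^n\setminus V)\ge2/m,\ \lambda(\zeta)\ge1/m\}.$$
For $j$ so large that $Mw_j\le1/m$, let $Z_{m,M,j}$ consist of those $\zeta\in V_m$ that satisfy (15). This set is compact as well. We claim that
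$$\operatorname{vol}_nJ(Z_{m,M,j})\le\frac{C_m}M, \tag{16}$$
where $C_m$ does not depend on $M$ or $j$.

Write $w=w_j$, $\rho=Mw$ and $A=\Phi^{-1}(J(Z_{m,M,j}))$. Let $A_s=\{y:(y,s)\in A\}$. By Fubini's theorem,
$$\operatorname{vol}_nA=\int_0^{2w}\sum_{k\in\mathbb Z}\operatorname{vol}_{n-1}A_{s+2kw}\,ds.$$
Choose $s_0$ at which the integrand is at least its mean. In each nonempty slice $A_{s_0+2kw}$, choose a maximal set of points with mutual distances at least $\rho$. Let $Q$ be the total number of chosen points. The balls of radius $\rho$ about them cover the respective slices, so
$$\operatorname{vol}_nA\le2w\,Q\,(2\rho)^{n-1}. \tag{17}$$

For each chosen $(y,s)$, select $\zeta\in Z_{m,M,j}$ with $J(\zeta)=\Phi(y,s)$. Consider two selected data $\zeta,\zeta'$.

If they belong to different slices, then $|F(\zeta)-F(\zeta')|\ge2w$. By (15), $\|\zeta-\zeta'\|>\rho$.

If they belong to the same slice, write $x=J(\zeta)=\Phi(y,s)$ and $x'=J(\zeta')=\Phi(y',s)$. Inequality (13) applies in both orders. Together with the monotonicity of $\nabla h$, it gives
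$$\langle\zeta-\zeta',x-x'\rangle\ge\lambda(\zeta)\langle G(x),x-x'\rangle+\lambda(\zeta')\langle G(x'),x'-x\rangle\ge\frac{\|y-y'\|^2}{2m}.$$
Let $L_m\ge1$ be a Lipschitz constant of $\Phi$ on a ball containing $\Phi^{-1}(J(V_m))$. Then $\|x-x'\|\le L_m\|y-y'\|$, and therefore
$$\|\zeta-\zeta'\|\ge\frac\rho{2mL_m}.$$

This last bound thus holds in both cases. The $Q$ open balls of radius $\rho/(4mL_m)$ about the selected data are disjoint and lie in the ball of radius $m+1$ about the origin. Hence
$$Q\le\big(4m(m+1)L_m/\rho\big)^n.$$
By (17), $\operatorname{vol}_nA\le(8m(m+1)L_m)^n/M$. The Jacobian determinant of $\Phi$ is $u_s\le\frac32$, so (16) follows.

*Step 3.* The sets $V_m$ cover $V$. By Step 1,
$$J(Z)\cap\Omega_0\subset\bigcup_m\ \bigcap_M\ \liminf_{j\to\infty}J(Z_{m,M,j}),$$
where the lower limit consists of the points that belong to all but finitely many of the sets. By Fatou's lemma and (16), this lower limit has measure at most $C_m/M$. Each intersection over $M$ is therefore null, and Assertion 1 is proved.

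For Assertion 2, suppose that such a map $J$ is $o(\omega)$-stable everywhere. Then it is continuous and satisfies (14). It is injective because it has a left inverse. By Lemma 2, $J(Z)=J(V)$ is open and nonempty, contradicting Assertion 1.

For Assertion 3, suppose that $\nabla h+\tau\nabla f$ is monotone on a nonempty open set. By Lemma 1, this map and $\nabla h$ have a common point of differentiability $x=\Phi(y,s)$. So $\tau\nabla f$ is differentiable at $x$. Dividing it by its positive last coordinate shows that $G$ is differentiable at $x$. But Lemma 6 provides points $x_j=\Phi(y,s_j)$ with
$$\|x_j-x\|\le\tfrac32w_j,\qquad\|G(x_j)-G(x)\|\ge\tfrac12a_j.$$
Since $w_j\to0$ and $a_j/w_j\to\infty$, this is a contradiction. □

**Remark 1**

1. In (14) the parameter may be chosen by any rule, including an implicit one, that produces a continuous step. The exception of a null set cannot be avoided. For $h=\frac12\|\cdot\|^2$, the projection onto $\{f\le0\}$ satisfies (14) on $\{f>0\}$ and is nonexpansive, but its range there is a single level surface.
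2. Under (A.3), the lower bound also applies to the exact step as a function of $x^k=\nabla h^*(\zeta)$. Indeed, $\nabla h^*$ is Lipschitz, so $o(\omega)$-stability in $x^k$ implies $o(\omega)$-stability in $\zeta$.
3. The operator $\nabla f$ is continuous, and it is pseudomonotone\* by [11, Lemma 3]. On compact $K$ it therefore meets the operator hypotheses of the convergence theorems in [11]. By (13), it is even strongly pseudomonotone on bounded sets.
4. The restriction $n\ge2$ is necessary. On an interval, $\operatorname{sign}\mathcal T$ is a monotone rescaling of any single-valued pseudomonotone $\mathcal T$.

### 3.3 Sharpness

**Corollary 1** *Let $n\ge2$. In both statements, $h$ is any differentiable convex function on an open convex set, $\tau$ is any positive function on that set, and $J$ is any right inverse of $\nabla h+\tau\nabla f$ on a nonempty open set.*

1. *For each nonnegative function $\eta(\delta)=o(\sqrt\delta)$ there is a pseudoconvex $f\in C^1(\mathbb R^n)$ such that an estimate $\|J(\zeta)-J(\zeta')\|\le C\eta(\|\zeta-\zeta'\|)$ holds for no $h$, $\tau$, $J$ and $C$.*
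2. *There is a pseudoconvex $f$, locally of class $C^{1,\gamma}$ for every $\gamma<1$, such that no $J$ is Lipschitz and no $\nabla h+\tau\nabla f$ is monotone on a nonempty open set.*

*Proof* For Assertion 1, choose $\delta_0>0$ such that $\eta(\delta)\le\sqrt\delta$ on $(0,\delta_0]$. The function
$$\tilde\eta(\delta)=\max\{\delta^{3/4},(\eta(\delta)\sqrt\delta)^{1/2}\}$$
is bounded on this interval and is $o(\sqrt\delta)$. For each integer $i\ge1$ there is thus $C_i\ge0$ with $\tilde\eta(\delta)\le\sqrt\delta/i+C_i\delta$ on $(0,\delta_0]$. Then $\omega(\delta)=\inf_i(\sqrt\delta/i+C_i\delta)$ is a modulus satisfying (9), and $\eta=o(\omega)$. Apply Theorem 3.

For Assertion 2, take $\omega(\delta)=\delta(1+\log(1/\delta))$ on $(0,1]$ and $\omega=1$ beyond. Lipschitz maps are $o(\omega)$-stable, so by Theorem 3 only the regularity of $f_\omega$ needs proof.

Put $\ell_j=\nu_ja_j=1+\log\nu_j$. By (10), $\ell_j\ge20^{j-1}$. The $j$th terms of both series in (12) have amplitude at most $4\ell_j^3/\nu_j$, and $\|\nabla\theta_j\|\le2\nu_j$. For $0<\gamma<1$ their $\gamma$-Hölder seminorms are therefore $O(\ell_j^3\nu_j^{\gamma-1})$. These are summable, since $\nu_{j+1}\ge400\nu_j$. So $p$ and $u_s$ are locally $\gamma$-Hölder, and so is $\nabla f=((p,1)/u_s)\circ\Phi^{-1}$. □

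A function with Lipschitz gradient becomes strongly convex after a quadratic is added. Assertion 2 shows that this reduction of pseudoconvex to convex problems, on which [11] relies, extends to no lower Hölder class, whatever kernel and rescaling are used.

**Corollary 2** *Let $n\ge2$ and $0<\beta<1$. Fix $K$ and $h$ satisfying (A.1) and (A.3), with $\nabla h$ locally Lipschitz on $\operatorname{int}K$. Call $\alpha\in(0,1]$ attainable if every single-valued, locally $\beta$-Hölder pseudomonotone operator on $K$ with $S\ne\emptyset$ has a rescaling for which (6) is always uniquely solvable and the solution map is locally $\alpha$-Hölder on*
$$V=\{\zeta:\nabla h^*(\zeta)\notin S\}.$$
*Then $\alpha$ is attainable if and only if $\alpha\le\max\{\beta,\frac12\}$.*

*Proof* For any rescaling, $\zeta\in V$ implies $J(\zeta)\notin S$, since otherwise (6) would give $\zeta=\nabla h(J(\zeta))$. Sufficiency now follows from Assertions 2 and 4 of Theorem 1.

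Conversely, let $\max\{\beta,\frac12\}<\gamma<\alpha$, and construct $f$ and $G$ for $\omega(\delta)=\delta^\gamma$. Choose $\bar x\in\operatorname{int}K$ and put
$$\mathcal T(x)=\max\{f(x)-f(\bar x),0\}\,G(x).$$
By Lemma 5, this operator is locally $\gamma$-Hölder, hence locally $\beta$-Hölder.

To check pseudomonotonicity, let $\langle\mathcal T(x),x'-x\rangle\ge0$ and $\mathcal T(x')\ne0$. Then $f(x')\ge f(x)$: this is immediate if $\mathcal T(x)=0$, and follows from pseudoconvexity otherwise. So (13) gives $\langle\mathcal T(x'),x'-x\rangle\ge0$.

Testing the variational inequality with $\bar x$ shows that $S=K\cap\{f\le f(\bar x)\}$. Since $\nabla f(\bar x)\ne0$, the open set $V$ is nonempty. Outside $S$, every rescaling of $\mathcal T$ is a positive multiple of $\nabla f$. A locally $\alpha$-Hölder solution map on $V$ would be $o(\omega)$-stable everywhere, contradicting Assertion 2 of Theorem 3. □

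## 4 Concluding remarks

Weak monotonicity provides three things in [11]: unique solvability of the auxiliary problems, their Lipschitz stability, and their monotonicity. Under Assumption A, the first can always be recovered by rescaling. The second survives as a square-root estimate, and for $n\ge2$ no better order holds for the whole class. The third can be lost for every kernel and every rescaling, even for pseudoconvex functions whose gradients are locally Hölder continuous of every order below one.

The results have two limitations. The radius (4) involves a global minimization, so Theorem 1 identifies the best possible conditioning but does not provide a cheap implementation. Also, Theorem 3 concerns the proximal equation and its residual. It makes no claim about the hybrid steps of [11] with a positive relative error, in which the operator is evaluated at a second point.

The Hölder continuous operators used in Corollary 2 are multiples of gradients. We have not determined the optimal exponent when the gradient itself is required to be $\beta$-Hölder.
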